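# Exponentially Large Representative Samples on Every Universal Machine

Claude

*Autonomous unpublished manuscript*

A sample of a function is representative if every minimal program for the sample is a program for the function. Schubert's counting argument gives representative samples of fewer than $2^{n+1}$ elements for functions with $n$-bit programs. It is shown here that no choice of programming language or of simplicity criterion removes the exponential. Let $n$ measure program length on a fixed optimal reference machine. Then for every universal machine and every length measure, recursive or not, there are infinitely many $n$ for which some finite decision table of complexity at most $n$ has no representative sample of fewer than $c\,2^{n/3}$ elements. The constant $c>0$ depends only on the reference machine. If infinite partial functions are admitted, the same holds for every well-founded preference among programs. On the other hand, there are two universal machines such that every function of complexity $n$ has a representative sample of $n+O(\log n)$ elements on at least one of them. Hence no universal machine is optimal for sample size, even to within a polynomial.

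## 1. Introduction

A learner who answers data with a shortest program fitting them can be led to any programmable function by finitely many examples. Schubert (1974) proved this and called such a set of examples a *representative sample*. He also showed that one example for each competing program is enough. For a function with an $n$-bit program this gives a bound of $2^{n+1}$.

One may suspect that so large a bound is the fault of the programming language. Weighted majority voting predicts a function with a number of errors roughly equal to the length of its program (Barzdin and Freivald, 1972; Littlestone, 1988), and the examples on which it errs determine a hypothesis correct on all the others (Floyd and Warmuth, 1995). A language can be designed so that hypotheses of this kind have short programs. For any *finite* set of $2^n$ programs, this reduces representative samples to $n$ elements (Lemma 4 below). The question is whether a single language can do anything comparable for all programs at once. If it could, the simplicity principle would be an efficient universal method of reducing data to a few decisive examples.

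The answer is negative. Since programs can always be padded, the complexity $n$ of a function is measured on a fixed reference machine, while the learner's machine and length measure are arbitrary. For every universal machine and every length measure, samples of size $\Omega(2^{n/3})$ are needed for infinitely many $n$. The difficult functions are subsets of the functions "output the $j$th binary digit of the input."

Several later lines of work are related. Reconstruction by the first consistent hypothesis of an ordered class is called order compression by Darnstädt, Kiss, Simon, and Zilles (2016). For the wider family of stable compression schemes, Hanneke and Shaeiri (2026) prove a lower bound quadratic in the VC dimension, and an exponential bound due to Wu is reported in arXiv:2612.44200. These results do not concern program length, and a bound proved for one finite class cannot exceed the logarithm of its cardinality. Teaching a learner who prefers some concepts to others has been studied by Gao, Ries, Simon, and Zilles (2017), and for universal languages by Hernández-Orallo and Telle (2018) and Telle, Hernández-Orallo, and Ferri (2019). There the targets are total, so the teacher may choose examples from the whole domain. Poland and Hutter (2005) show that choosing the simplest hypothesis can be exponentially worse for prediction than voting, for particular classes and priors. The bound below holds however the class of hypotheses is enlarged and however the prior is chosen.

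Section 2 extends Schubert's definitions to well-founded preferences. Section 3 contains the main step: if all subsets of a function have small representative samples, then any sufficiently large set of programs forces an approximation of that function to be as simple as one of those programs. In Section 4 this is turned into an infinite descent, which gives the lower bound. Section 5 shows that two machines together achieve linear sample size, that "infinitely many $n$" cannot be replaced by "all large $n$," and that well-foundedness cannot be dropped.

## 2. Representative Samples Under Arbitrary Preferences

Functions are partial functions on the nonnegative integers and are identified with their graphs. A *sample* is a finite subset, and a *decision table* is a finite function with values 0 and 1. As in Schubert (1974), $p$ is a *program for* $\psi$ if it gives output $z$ on input $y$ whenever $\langle y,z\rangle\in\psi$. Nothing is required on other inputs. A function with a program is *programmable*. A machine is *universal* if every partial recursive function is exactly the function computed by one of its programs. A *length measure* assigns nonnegative integers to programs, each integer to finitely many programs.

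DEFINITION. A *preference* is a strict partial ordering $\prec$ of the programs of a machine. It is *well-founded* if it has no infinite descending chain. A program for $\psi$ is *minimal* if no program for $\psi$ precedes it.

DEFINITION. A sample $\xi$ of a programmable function $\psi$ is *representative* if all minimal programs for $\xi$ are programs for $\psi$. Let $s(\psi)$ be the least cardinality of a representative sample of $\psi$, or $\infty$ if there is none. For programmable $\phi$, let
$$S(\phi)=\sup\{s(\psi)\mid \psi\subseteq\phi\}.$$

*Remarks.* (i) Every length measure gives a well-founded preference, the shorter program being preferred. So does every positive prior probability on programs, and every lexicographic combination of finitely many nonnegative integer costs.

(ii) Under a length measure every programmable $\psi$ has a representative sample $\xi$ (Schubert, 1974, Theorem 1). Any representative sample $\eta$ of $\xi$ is also representative of $\psi$, because a minimal program for $\eta$ is then a minimal program for $\xi$. Thus $s(\xi)\ge s(\psi)$, and $S(\phi)$ is also the supremum over the *finite* subsets of $\phi$.

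(iii) A well-founded preference extends to a well-ordering $<$: order the programs by ordinal rank, and break ties by index. Such an extension is fixed in Sections 3 and 4, and $f(\psi)$ denotes the first program for $\psi$. If $\xi$ is representative of $\psi$, then $f(\xi)$, being minimal, is a program for $\psi$. Since $f$ is monotone under inclusion,
$$f(\chi)=f(\psi)\quad\text{whenever }\xi\subseteq\chi\subseteq\psi. \tag{1}$$
This makes minimization a problem of LP type in the sense of Sharir and Welzl (1992).

DEFINITION. The *reference machine* $U$ has binary strings as programs and simulates any other such machine when a suitable fixed prefix is added to its programs. The *complexity* $K(\psi)$ is the least number of bits in a $U$-program for $\psi$.

DEFINITION. For $j\ge0$, the *digit function* $\beta_j$ is given by $\beta_j(y)=\lfloor y/2^j\rfloor \bmod 2$.

Every subset of $\beta_j$ has complexity at most $\log_2(j+1)+O(1)$.

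## 3. Relations Between Sample Size and Approximate Programs

Let $\phi$ be a programmable function and let $p_1,\dots,p_d$ be any programs. For $A\subseteq\{1,\dots,d\}$, let $\phi_A$ consist of the pairs $\langle y,z\rangle\in\phi$ such that
$$\{i\mid p_i\text{ gives output }z\text{ on input }y\}=A.$$
This divides $\phi$ into $2^d$ pieces, some possibly empty. Each $p_i$ is guaranteed to be a program for only half of the pieces. Small representative samples force a much better program to appear equally early.

THEOREM 1. *Let the preference be well-founded. Suppose that $S(\phi)\le t$, where $t$ is a positive integer, and that $d\ge 4\cdot10^6\,t^3$. Then some program $p\le\max(p_1,\dots,p_d)$ is a program for $\phi_A$ for all but a fraction at most $e^{-d/(50t)}$ of the sets $A$.*

The pieces will be indexed by points of Euclidean space. For $x\in\mathbb R^d$ let $A(x)=\{i\mid x_i>0\}$, and let $x^+$ have coordinates $\max(x_i,0)$. Write $B(x,r)$ for the closed ball of radius $r\ge0$ about $x$, and put
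$$\phi[x,r]=\bigcup_{x'\in B(x,r)}\phi_{A(x')},\qquad G(p,r)=\{x\mid p\text{ is a program for }\phi[x,r]\}.$$
By the triangle inequality,
$$G(p,r+a)+B(0,a)\subseteq G(p,r)\qquad(a\ge0). \tag{2}$$
For fixed $r$, the family of sets $A(x')$ occurring in $B(x,r)$ is a Borel function of $x$ with finitely many values. All sets and events below are therefore measurable. Call $p$ *early* if $p\le\max(p_1,\dots,p_d)$.

Let $\gamma_{\theta,\sigma}$ be the Gaussian distribution on $\mathbb R^d$ with mean $\theta$ and covariance $\sigma^2I$, and let $\Phi$ be the standard normal distribution function. Three standard inequalities are used (see Boucheron, Lugosi, and Massart, 2013).

(a) *Hoeffding's inequality.* A binomial variable with $m$ trials exceeds its mean by $a\ge0$ or more with probability at most $e^{-2a^2/m}$.

(b) *The Gaussian Poincaré inequality.* A 1-Lipschitz function has variance at most $\sigma^2$ under $\gamma_{\theta,\sigma}$.

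(c) *The Gaussian isoperimetric inequality.* If $G,G'$ are Borel sets, $\gamma_{\theta,\sigma}(G)\ge\Phi(b)$, and $G+B(0,a\sigma)\subseteq G'$, then $\gamma_{\theta,\sigma}(G')\ge\Phi(a+b)$.

The proof first finds early programs which are correct on large balls, and hence on most of a narrow Gaussian distribution. It then widens the distribution in small steps, giving up a little of the radius at each step. The decomposition into narrower Gaussians is a discrete relative of the stochastic localization of Eldan (2013). The first lemma resembles the derivation of the centerpoint theorem from Helly's theorem. The three lemmas assume $S(\phi)\le t$.

LEMMA 1. *If $0\le r<\|x^+\|/\sqrt t$, then $x\in G(p,r)$ for some early $p$.*

*Proof.* Take a representative sample $\xi$ of $\phi[x,r]$ with $l\le t$ elements. Choose $x^1,\dots,x^l\in B(x,r)$ so that its $u$th element lies in $\phi_{A(x^u)}$. Suppose that no index $i$ belongs to all of the $A(x^u)$. Then for each $i$ with $x_i>0$ there is a $u$ with $x^u_i\le0$. It follows that
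$$\|x^+\|^2\le\sum_{u=1}^l\|x^u-x\|^2\le tr^2,$$
contrary to assumption. So some $p_i$ is a program for $\xi$. By (1), $f(\phi[x,r])=f(\xi)\le p_i$. ∎

From now on let $m=64t$. The next lemma is the counting argument of Littlestone and Warmuth (1986), applied to the sets $\phi[x,r]$ in place of single examples.

LEMMA 2. *Let $x^1,\dots,x^m$ be independent points with distribution $\mu$, and let $r\ge0$. Suppose that with probability at least $1/4$ there is an early $p$ such that $x^u\in G(p,r)$ for at least $m/2$ indices $u$. Then $\mu(G(p,r))>1/4$ for some early $p$.*

*Proof.* For $J\subseteq\{1,\dots,m\}$ let
$$q_J=f\Big(\bigcup_{u\in J}\phi[x^u,r]\Big).$$
If the stated event occurs, then $q_I$ is early for some set $I$ of at least $32t$ indices. A representative sample of the union over $I$, with at most $t$ elements, lies in the union over some $J\subseteq I$ with $\#J\le t$. By (1), $q_J=q_I$. Thus $q_J$ is early, and $x^u\in G(q_J,r)$ for at least $31t$ indices $u\notin J$.

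Suppose that $\mu(G(p,r))\le1/4$ for all early $p$. Fix $J$ and condition on the points indexed by $J$, which determine $q_J$. If $q_J$ is early, the number of other points in $G(q_J,r)$ is stochastically dominated by a binomial variable with $64t$ trials and mean $16t$. By (a), it reaches $31t$ with probability at most $e^{-450t/64}<e^{-7t}$. There are at most $(64e)^t<e^{5.2t}$ sets $J$ with $\#J\le t$. The event therefore has probability less than $e^{-1.8t}<1/4$, a contradiction. ∎

Define
$$\Lambda(\theta,\sigma)=\frac1{\sqrt t}\int\|x^+\|\,d\gamma_{\theta,\sigma}(x).$$
This function is 1-Lipschitz in $\theta$. For $\sigma>0$, let $P(\sigma,\ell)$ be the following statement:

> For every $\theta$, and every $r$ with $0\le r<\Lambda(\theta,\sigma)-\ell$, there is an early $p$ with $\gamma_{\theta,\sigma}(G(p,r))\ge3/4$.

The statement becomes weaker as $\ell$ increases.

LEMMA 3. (i) *$P(\sigma,3\sigma\sqrt d)$ holds for every $\sigma>0$.*

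(ii) *If $\sigma'=\sigma\sqrt{1-1/m}$, then $P(\sigma',\ell)$ implies $P(\sigma,\ell+3\sigma)$.*

*Proof.* (i) Under $\gamma_{\theta,\sigma}$ the mean of $\|x-\theta\|^2$ is $\sigma^2d$. Hence $\Lambda(\theta,\sigma)\le\|\theta^+\|/\sqrt t+\sigma\sqrt d$, and the condition on $r$ gives
$$r+2\sigma\sqrt d<\|\theta^+\|/\sqrt t.$$
By Lemma 1 and (2), $G(p,r)$ contains $B(\theta,2\sigma\sqrt d)$ for some early $p$. This ball has measure at least $3/4$ by Markov's inequality.

(ii) Let $0\le r<\Lambda(\theta,\sigma)-\ell-3\sigma$, and put $r'=r+2\sigma$. Draw $x^1,\dots,x^m$ independently from $\gamma_{\theta,\sigma}$, and let $\theta'$ be their average. Then $\theta'$ has distribution $\gamma_{\theta,\sigma/\sqrt m}$. Each difference $x^u-\theta'$ is independent of $\theta'$ and has distribution $\gamma_{0,\sigma'}$. So, given $\theta'$, each $x^u$ taken separately has distribution $\gamma_{\theta',\sigma'}$.

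In particular, the mean of $\Lambda(\theta',\sigma')$ is $\Lambda(\theta,\sigma)$. Its variance is at most $\sigma^2/m$ by (b). By Chebyshev's inequality, with probability at least $1-1/m$,
$$\Lambda(\theta',\sigma')\ge\Lambda(\theta,\sigma)-\sigma>r'+\ell.$$
Fix such a $\theta'$. By $P(\sigma',\ell)$ there is an early $p'$ with $\gamma_{\theta',\sigma'}(G(p',r'))\ge3/4$. The conditional mean of the number of points outside $G(p',r')$ is at most $m/4$. By Markov's inequality, at least $m/2$ points lie inside it with conditional probability at least $1/2$. No conditional independence of the points is needed here.

Since $(1-1/m)/2>1/4$, Lemma 2 gives an early $p$ with
$$\gamma_{\theta,\sigma}(G(p,r'))>1/4>\Phi(-1).$$
By (2) and (c), $\gamma_{\theta,\sigma}(G(p,r))\ge\Phi(1)>3/4$. ∎

*Proof of Theorem* 1. Let $\sigma_k=(1-1/m)^{k/2}$. Since $1-\sqrt{1-1/m}\ge1/(2m)$, the sum of all the $\sigma_k$ is at most $2m$. Choose $k$ with $3\sigma_k\sqrt d\le1$. Apply Lemma 3(i) at $\sigma_k$, and then apply Lemma 3(ii) $k$ times. This gives $P(1,6m+1)$, and hence $P(1,385t)$.

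By the Cauchy–Schwarz inequality, $\|x^+\|\ge d^{-1/2}\sum_i x_i^+$. Therefore
$$\Lambda(0,1)\ge\sqrt{d/(2\pi t)}>0.398\sqrt{d/t}.$$
The assumption on $d$ gives $\sqrt{d/t}\ge2000t$, so $385t<0.193\sqrt{d/t}$. Thus $P(1,385t)$ applies with $\theta=0$ and $r=\frac15\sqrt{d/t}$. It gives an early $p$ with $\gamma_{0,1}(G(p,r))>\Phi(0)$. By (2) and (c),
$$\gamma_{0,1}(G(p,0))\ge\Phi(r)\ge1-e^{-r^2/2}=1-e^{-d/(50t)}.$$
Finally, $x\in G(p,0)$ means that $p$ is a program for $\phi_{A(x)}$, and $A(x)$ is uniformly distributed under $\gamma_{0,1}$. ∎

## 4. Bounds on Representative Sample Size for All Machines

Theorem 1 will be applied to successive groups of digit functions. Programs for one group force earlier programs for the next group, on a smaller domain. In a well-ordering this cannot continue indefinitely.

THEOREM 2. *For any machine and any well-founded preference, there are infinitely many positive integers $t$ such that*
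$$\#\{j\mid \beta_j\text{ is programmable and }S(\beta_j)\le t\}<4\cdot10^7\,t^3 .$$

*Proof.* Put $C=4\cdot10^6$. Suppose that the displayed set has at least $10Ct^3$ elements, possibly infinitely many, for every integer $t\ge t_0$, where $t_0$ is a positive integer. Let
$$t_k=2^kt_0,\qquad d_k=Ct_{k+1}^3=8Ct_k^3 .$$
Then
$$\sum_{i=0}^k(d_i+1)\le\tfrac{64}{7}Ct_k^3+k+1\le10Ct_k^3.$$
So pairwise disjoint sets $J_0,J_1,\dots$ can be chosen in turn, with $\#J_k=d_k+1$, such that $\beta_j$ is programmable and $S(\beta_j)\le t_k$ for all $j\in J_k$.

Domains $D_0\supseteq D_1\supseteq\cdots$ will now be constructed. The domain $D_0$ contains all inputs, and $D_k$ is obtained by prescribing some of the binary digits with positions in $J_0\cup\dots\cup J_{k-1}$. Write $\beta_j|D$ for the restriction of $\beta_j$ to $D$, and let
$$q_k=\max_{j\in J_k}f(\beta_j|D_k).$$
It suffices to choose $D_{k+1}$ so that $q_{k+1}<q_k$.

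The digits with positions in $J_k$ are unrestricted on $D_k$. Any two of the functions $\beta_j|D_k$ with $j\in J_k$ therefore disagree somewhere, so their first programs are distinct. Discard the one $j$ whose first program is $q_k$. Call the remaining positions $j_1,\dots,j_d$, where $d=d_k$, and put
$$p_i=f(\beta_{j_i}|D_k)<q_k .$$
For $A\subseteq\{1,\dots,d\}$, let $D^A$ be the set of $y\in D_k$ such that $\beta_{j_i}(y)=1$ exactly when $i\in A$.

Fix $j\in J_{k+1}$, and apply Theorem 1 to $\phi=\beta_j|D_k$ and $p_1,\dots,p_d$, with $t=t_{k+1}$. For $y\in D^A$, the pair $\langle y,\beta_j(y)\rangle$ belongs to $\phi_A$ if $\beta_j(y)=1$, and to $\phi_{A^c}$ otherwise. Hence
$$\beta_j|D^A\subseteq\phi_A\cup\phi_{A^c}.$$
The theorem therefore gives $f(\beta_j|D^A)<q_k$ for all but a fraction at most $2e^{-Ct^2/50}$ of the sets $A$.

There are $8Ct^3+1$ positions in $J_{k+1}$, and
$$2(8Ct^3+1)\,e^{-Ct^2/50}<1.$$
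So a single $A$ serves for all of them. Taking $D_{k+1}=D^A$ gives $q_{k+1}<q_k$. The resulting infinite descent contradicts the well-ordering. ∎

COROLLARY 2.1. *If all digit functions are programmable and the preference is well-founded, then $S(\beta_j)>j^{1/3}/500$ for infinitely many $j$.*

*Proof.* For each $t$ given by Theorem 2, some $j$ with $4\cdot10^7t^3\le j<8\cdot10^7t^3$ has $S(\beta_j)>t$. Also $8\cdot10^7<500^3$. ∎

COROLLARY 2.2. *There is a constant $c>0$, depending only on $U$, with the following property. For every universal machine and every length measure, there are infinitely many $n$ for which some decision table $\xi$ satisfies*
$$K(\xi)\le n,\qquad s(\xi)\ge c\,2^{n/3}.$$
*For an arbitrary well-founded preference the same holds with a possibly infinite binary-valued function in place of $\xi$.*

*Proof.* Subsets of $\beta_j$ have complexity at most $\log_2(j+1)+O(1)$. Apply Corollary 2.1, and use Remark (ii) of Section 2 in the case of a length measure. ∎

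*Remarks.* (i) No computability of the machine or the preference was used. The programs could be names for any countable family of partial functions which includes the digit functions.

(ii) The proof applies the bounds on $S(\beta_j)$ only to restrictions of $\beta_j$ to sets defined by finitely many binary digits. The infinite functions in Corollary 2.2 can thus be taken to be periodic, and in particular partial recursive.

## 5. Some Further Questions Concerning Machine Dependence

The descent in Theorem 2 uses infinitely many functions, all subject to one well-founded preference. This section shows that each of these features is needed. The constructions adapt the majority-vote method cited in the Introduction. First consider finitely many functions.

LEMMA 4. *Let $Q$ be a nonempty finite set of $U$-programs, with positive rational weights $w(p)$ of sum at most 1. One can effectively construct a finite list of algorithms with the following property. If $p\in Q$ is a program for $\psi$, then $\psi$ has a sample $\xi$ of at most $\log_2(1/w(p))$ elements such that the first algorithm for $\xi$ in the list exists and is an algorithm for $\psi$.*

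*Proof.* For a pair $e=\langle y,z\rangle$, let $A(e)$ be the set of programs in $Q$ which give output $z$ on input $y$. Order the subsets of $Q$ linearly, with sets of smaller cardinality first. Call $A$ *large in* $V$ if $w(A\cap V)>w(V)/2$.

For a sequence $(A_1,\dots,A_l)$ of subsets, possibly empty, put $V_0=Q$ and $V_i=V_{i-1}\cap A_i$. Call the sequence a *chain* if no $A_i$ is large in $V_{i-1}$ and $V_l\ne\varnothing$. There are finitely many chains. A chain *accepts* $A$ if

(a) $A$ is large in $V_l$, and

(b) $A$ is large in $V_{i-1}$ for every $i$ such that $A$ comes before $A_i$.

Supersets of accepted sets are accepted, and any two accepted sets intersect. So the pairs $e$ for which $A(e)$ is accepted form a partial recursive function. To compute it at $y$, run all programs of $Q$ in parallel, and output $z$ as soon as those seen to give $z$ form an accepted set.

List these algorithms lexicographically as follows. One chain precedes another if, at their first difference, the former has ended or has the later of the two sets.

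Given $\psi$, build a chain by taking for $A_i$ the earliest set $A(e)$, $e\in\psi$, which is not large in $V_{i-1}$. Let $e_i$ be a corresponding pair. Stop when there is no such set. Each step at least halves the weight, and $p$ lies in every $V_i$. The process therefore stops after $l\le\log_2(1/w(p))$ steps. The resulting chain accepts $A(e)$ for every $e\in\psi$.

Let $\xi=\{e_1,\dots,e_l\}$. An earlier chain first differs from this one at some position $i\le l$, and has the same $V_{i-1}$. If it has ended there, it rejects $A_i$ by (a). Otherwise its $i$th set comes after $A_i$, and it rejects $A_i$ by (b). In either case its algorithm fails on $e_i$. ∎

THEOREM 3. *There are universal machines $M_0$ and $M_1$, with binary programs measured in bits, such that every function $\psi$ of finite complexity $n=K(\psi)$ has a representative sample of at most $n+3\log_2(n+2)$ elements on at least one of them.*

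*Proof.* Give each $U$-program of length $l$ the weight $2^{-l}/((l+1)(l+2))$. These weights sum to 1. Define integers $n_k$ and finite lists $L_k$ as follows, starting with $n_0=1$. The list $L_k$ consists of the list of Lemma 4 for all $U$-programs of length at most $n_k$, followed by those $U$-programs themselves. Let $n_{k+1}=2^{E_k}$, where $E_k$ is the total number of entries of $L_0,\dots,L_k$. The $n_k$ are strictly increasing.

For $b=0,1$, concatenate $L_b,L_{b+2},L_{b+4},\dots$, numbering the entries from zero. On $M_b$, every program of length $l$ runs entry $l$ of this list. The construction is effective, and both machines are universal.

Let $k$ be least with $n\le n_k$, and use the machine whose list contains $L_k$. Lemma 4 gives a sample of $\psi$ with at most $n+2\log_2(n+2)$ elements. For each entry before $L_k$ which is not an algorithm for $\psi$, add an element of $\psi$ on which it fails. The first entry correct on the enlarged sample is then correct on $\psi$, so the sample is representative. If $k\le1$, nothing has been added. Otherwise at most $E_{k-2}=\log_2n_{k-1}<\log_2n$ elements have been added. ∎

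COROLLARY 3.1. *In Corollary 2.2, "infinitely many $n$" cannot be replaced by "all sufficiently large $n$."*

*Proof.* For even $k$, the preceding argument applies with $L_k$ to every function of complexity at most $n_k$. On $M_0$ it gives samples of at most $n_k+3\log_2(n_k+2)$ elements. ∎

Program length is minimized, up to an additive constant, by a single machine (Solomonoff, 1964; Kolmogorov, 1965). The corresponding statement for sample size fails by an exponential.

COROLLARY 3.2. *For every universal machine $M$ and every length measure, there are $b\in\{0,1\}$ and decision tables $\xi_1,\xi_2,\dots$ such that $s_M(\xi_i)\to\infty$ and*
$$s_{M_b}(\xi_i)\le(3+o(1))\log_2 s_M(\xi_i),$$
*where the subscript indicates the machine.*

*Proof.* Apply Theorem 3 to the tables of Corollary 2.2. One value of $b$ occurs infinitely often. ∎

It remains to show that well-foundedness is needed.

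THEOREM 4. *There is a machine on which all digit functions are programmable, with a recursive linear preference which is not well-founded, such that $S(\beta_j)\le2\log_2(j+2)$ for all $j$. The samples attaining this bound have unique minimal programs.*

*Proof.* Give $\beta_j$ the weight $1/((j+1)(j+2))$. The programs are the decision tables $\eta$. On input $y$, program $\eta$ outputs $\eta(y)$ if this is defined. Otherwise it outputs the weighted majority vote at $y$ of those digit functions which agree with $\eta$ below $y$, ties being resolved in favor of 0. The sets of voters are effectively given finite or cofinite sets, so the vote is computable. Compare two tables at the least argument where they differ, using the order "undefined," 0, 1.

Given $\psi\subseteq\beta_j$, start with $\eta$ empty and scan the domain of $\psi$ in increasing order. Add $\langle y,\psi(y)\rangle$ to $\eta$ whenever the vote at $y$ is wrong. Each addition at least halves the weight of the voters, and $\beta_j$ is never excluded. Thus $\#\eta\le2\log_2(j+2)$, and $\eta$ is a program for $\psi$.

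Suppose $\eta'$ precedes $\eta$ and first differs from it at $y$. Then $\eta(y)$ is defined. Program $\eta'$ outputs at $y$ either a different table entry or the vote which was found to be wrong. Hence $\eta$ is the unique minimal program for the sample $\eta$, which is therefore representative of $\psi$. By Corollary 2.1 the preference cannot be well-founded. ∎

## 6. Concluding Remarks

For any finite collection of programs, a suitable simplicity ordering reduces data to a number of examples logarithmic in the size of the collection. For all programs together, every well-founded ordering on a universal machine sometimes requires exponentially many examples. Two orderings, or for the digit functions one ordering which is not well-founded, avoid this.

The exact exponent has not been determined. Corollary 2.2 gives $\Omega(2^{n/3})$ infinitely often on every universal machine, while Schubert's bound on $U$ is $2^{n+1}$. The gap comes from the condition $d\ge Ct^3$ in Theorem 1. The difficult functions are partial, and their arguments may be very long. No lower bound is claimed here for total functions or for tables with short arguments.
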